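# The Narrowest Prediction Sets for Conformal Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction-powered inference turns one calibrated set-predictor into confidence intervals for many estimands. However, it is not known which set-predictor makes these intervals shortest, and the usual goal of small volume can be a poor guide. In this paper we study the relevant criterion, which is the mean width of the sets. For linear estimands and any log-concave noise with covariance $\Sigma$, the optimal width at fixed coverage is $\operatorname{tr}\Sigma^{1/2}$ up to dimension-free constants, while minimum-volume sets can be wider by a factor of order $\sqrt d$. We then determine how closely $n$ labelled samples allow one to approach the narrowest of all closed sets in $\mathbb R^d$. Without assumptions, the minimax ratio is $(1+o(1))\sqrt{d/(2\log n)}$ when $n\to\infty$ and $\log n=o(d)$. Under log-concavity it is of order $1+\sqrt{d/n}$. One polynomial-time conformal procedure attains both.

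## 1 Introduction

Prediction-powered inference (Angelopoulos et al., 2023) uses a predictive model to extract information from unlabelled data. Csillag et al. (2025) proposed doing so through a conformal set-predictor $C$: to infer $\mathbb E[\phi(Y)]$, each missing value $\phi(Y)$ is replaced by the extremes of $\phi$ over $C(X)$. The labelled data are then needed only once, and the same $C$ can serve estimands that are chosen later. By their Proposition 2.4, as the unlabelled sample grows the interval length tends to

$$
\mathbb E\big[\sup\phi(C(X))-\inf\phi(C(X))\big]+2M_\phi\,\mathrm{Err}(C),\tag{1}
$$

where $M_\phi$ is the length of the range of $\phi$ and $\mathrm{Err}(C)=\mathbb P[Y\notin C(X)]$.

In this paper we ask: *if $C$ must be chosen before $\phi$, which $C$ is best, and how well can it be learned?* Averaged over linear estimands, the first term of (1) is the mean width of $C(X)$. The optimal sets for this criterion differ from highest-density sets. Moreover, one can compete with all closed sets at once, under no distributional assumption.

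**Our contributions**

- We identify the optimal width for every log-concave law, up to constants, and asymptotically exactly for Gaussian laws. It is attained by a quadratic score that uses $\Sigma^{-1/2}$ where the Mahalanobis score uses $\Sigma^{-1}$ (Theorem 2.2).
- We find the distribution-free minimax ratio for learning the narrowest set, including its leading constant (Theorem 2.5). The main tool is a Sudakov inequality with sharp constant for convexly separated sequences (Lemma 2.6).
- We find the order of the minimax ratio over log-concave laws (Theorem 2.7). A bounded ratio takes order $d$ labels in this case, and exponentially many in general.

### 1.1 Related work

**Efficient conformal sets.** Work on multivariate conformal prediction mostly targets volume or highest-density regions (Lei et al., 2013; Zhang et al., 2026; Ohn, 2026). Closest to our learning problem are Gao et al. (2025), whose notion of competitive ratio we adopt. They note that the unrestricted volume problem is statistically intractable, and compete with balls and unions of balls using $\Omega(d^2)$ samples. With our criterion the competitor is unrestricted, and we obtain matching lower bounds. Gollapudi et al. (2026) build nested conformal subgraphs from parametric minimum cuts, and our warmup uses the same mechanism.

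**Average width.** Average width is a classical criterion for simultaneous bands in Gaussian regression (Naiman, 1984). Rescaling by $\Sigma^{-1/4}$, and the quantity $\operatorname{tr}\Sigma^{1/2}$, appear in private mean estimation (Aumüller et al., 2024). What we add is that no set of any shape does substantially better, for any log-concave law.

**Convex geometry.** Our lower bound on width rests on the slicing theorem of Klartag & Lehec (2025). For $\Sigma=I$ it follows at once from that theorem and Urysohn's inequality, so the work lies in handling all eigenvalues together. Convexly separated sequences are due to Artstein et al. (2004), and our minoration for them adapts the interpolation argument of Chatterjee (2005). Ratios of order $\sqrt{d/\log d}$ are familiar from oracle algorithms for radii of convex bodies (Brieden et al., 2001).

## 2 Method

We first describe the exact optimum for a known distribution. We then evaluate it under log-concavity, and finally learn it from data.

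We model future analyses by a *workload*, that is, a random continuous function $\phi$ independent of the data. Changing the sign of $\phi$ does not change (1), so we take $\phi$ and $-\phi$ to have the same law. Define

$$
w(K):=\mathbb E\sup_{y\in K}\phi(y),\qquad w(\emptyset):=0,\qquad \bar M:=\mathbb E M_\phi .
$$

The average of (1) over the workload is $2\mathcal L_{\bar M}(C)$, where

$$
\mathcal L_\lambda(C):=\mathbb E\,w(C(X))+\lambda\,\mathrm{Err}(C).
$$

All prediction sets are closed. Bounded labels are needed for $\bar M$ to be finite, but play no role in statements about $w$ at a given coverage.

### 2.1 Warmup: one score for all levels

**Proposition 2.1.** *Let $\mathcal Y$ be a compact metric space, let $\mathbb E\|\phi\|_\infty<\infty$, and let $f:\mathcal X\to\mathcal Y$ be a point predictor. There is a measurable score $s$ such that, for every $\lambda\ge0$, the predictor $C_\lambda(x)=\{y:s(x,y)\le\lambda\}$ minimizes $\mathcal L_\lambda$ among predictors with $f(x)\in C(x)$. If $\mathcal Y$ and the workload are finite, then for each $x$ one parametric minimum cut yields all the sets $C_\lambda(x)$.*

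The reason is that $w$ is submodular on sets with a common point. All proofs are in Appendix A.

### 2.2 Linear estimands and log-concave noise

From now on $Y\in\mathbb R^d$ and $\phi(y)=\langle G,y\rangle$ with $G\sim N(0,I_d)$, so $w$ is the Gaussian mean width. A workload with direction $N(0,V)$ reduces to this one by replacing $Y$ with $V^{1/2}Y$. Let $B$ be the Euclidean unit ball, and let

$$
W_\gamma(P):=\inf\{w(K):K\text{ closed},\ P(K)\ge1-\gamma\},\qquad 0<\gamma<1.
$$

**Theorem 2.2.** *There are universal constants $c\in(0,1]$ and $\kappa_1$ such that the following holds. Let $P$ be log-concave with mean $\mu$ and covariance $\Sigma\neq0$. Put*

$$
\tau=\operatorname{tr}\Sigma^{1/2},\qquad r=\tau/\|\Sigma^{1/2}\|_{\rm op}\ge1,\qquad \mathcal E_t=\mu+t\sqrt\tau\,\Sigma^{1/4}B .
$$

*(i) Every closed set $K$ satisfies $w(K)\ge c\,\tau\,P(K)^{1/r}$.*

*(ii) We have $w(\mathcal E_t)\le t\tau$ for all $t\ge 0$, and $P(\mathcal E_t)\ge1-\gamma$ for*
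$$t=\min\big\{\gamma^{-1/2},\ \kappa_1\big(1+\log(1/\gamma)/\sqrt r\big)\big\}.$$

*(iii) If $P$ is Gaussian, then*
$$
1-\sqrt{\tfrac2r\log\tfrac1{1-\gamma}}\ \le\ \frac{W_\gamma(P)}{\tau}\ \le\ 1+\sqrt{\tfrac2r\log\tfrac1\gamma},
$$
*and the upper bound is achieved by some $\mathcal E_t$.*

In particular,

$$
c(1-\gamma)\,\tau\le W_\gamma(P)\le\tau/\sqrt\gamma .\tag{2}
$$

For invertible $\Sigma$, the sets $\mathcal E_t$ are the sublevel sets of $(y-\mu)^\top\Sigma^{-1/2}(y-\mu)$.

**Remark 2.3.** Part (i) implies the slicing theorem, so an input of that strength is unavoidable. Indeed, take $\mu=0$, $\Sigma=I$ and $K=\varepsilon B$, and let $\varepsilon\to0$. The density of $P$ at the origin is then at most $(c\sqrt d)^{-d}/\mathrm{vol}(B)$, which is at most a constant to the power $d$.

With covariates, we obtain bounds on the whole interval length.

**Corollary 2.4.** *Suppose that $0<\bar M<\infty$ and that $Y$ given $X=x$ is log-concave, with parameters $\tau(x)>0$ and $r(x)$. Let $a(x)=\min\{\tau(x),\bar M\}$. Then, with the infimum over all set-predictors,*

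$$
c\,\mathbb E[a(X)]\le\inf_C\mathcal L_{\bar M}(C)\le(\kappa_1+1)\,\mathbb E\Big[a(X)\Big(1+\frac{\log(\bar M/a(X))}{\sqrt{r(X)}}\Big)\Big].
$$

### 2.3 Learning the set without assumptions

Fix a point predictor $f$. We observe i.i.d. residuals $R_i=Y_i-f(X_i)$, $i\le n$, with unknown law $P$. A possibly randomized *learner* outputs a closed set $\widehat K$, and we use $C(x)=f(x)+\widehat K$.

Fix $0<\eta<\gamma<1$ and $0<\delta<1$. A learner is *$\rho$-competitive* on a class of laws if, for each $P$ in the class, with probability at least $1-\delta$,

$$
P(\widehat K)\ge1-\gamma\qquad\text{and}\qquad w(\widehat K)\le\rho\,W_{\gamma-\eta}(P).\tag{3}
$$

For bounded labels, the intervals of Csillag et al. (2025, Proposition 2.3) then have coverage at least $1-\alpha-\delta$ when $\gamma$ is used in place of $\mathrm{Err}(C)$. Let $\rho_{\rm all}(n,d)$ and $\rho_{\rm lc}(n,d)$ be the infima of the attainable $\rho$ on all laws and on log-concave laws, respectively.

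**Theorem 2.5.** *There are $n_0$ and $\kappa$, depending only on $(\gamma,\eta,\delta)$, such that for all $n\ge n_0$ and all $d$,*

$$
\frac{\sqrt d-\kappa}{\sqrt{2\log n}+\kappa}\ \le\ \rho_{\rm all}(n,d)\ \le\ \frac{32}{\eta}+\frac{\sqrt d}{\sqrt{2\log n}-\kappa}.
$$

*Hence $\rho_{\rm all}(n,d)=(1+o(1))\sqrt{d/(2\log n)}$ if $n\to\infty$ and $\log n=o(d)$.*

The upper bound is attained by the following polynomial-time procedure. Put $m=\lfloor(n-1)/2\rfloor$ and $\Delta=\eta/8$, and write $R_S=\{R_i:i\in S\}$ for $S\subseteq[m]$. To *calibrate* a score means to take its $\lceil(1-\gamma+\Delta)m\rceil$-th smallest value on $R_{m+1},\dots,R_{2m}$.

1. Draw $J=26m$ standard Gaussian vectors $G_j$. Let $\widehat w(S)$ be the width of $R_S$ for the workload with direction uniform on $\{\pm G_j\}$.
2. For each $i\in[m]$ and $\lambda\ge0$, take the largest minimizer of $\widehat w(S)-\lambda|S|/m$ over $S\ni i$. For fixed $i$ these are the nested sets constructed in Proposition 2.1, so there are at most $m^2$ candidates.
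3. For each candidate $S$, calibrate the score $z\mapsto\operatorname{dist}(z,\operatorname{conv}R_S)$, obtaining a threshold $t_S$.
4. Output $\widehat K=\operatorname{conv}R_S+t_SB$ for the candidate with the smallest *certificate* $2\widehat w(S)+t_S\sqrt d$.

The analysis shows that a narrow set is close to the convex hull of a few of its points. The leading constant comes from the next lemma.

**Lemma 2.6.** *There is a universal $\kappa_0$ with the following property. If $y_1,\dots,y_N\in\mathbb R^d$ satisfy $\operatorname{dist}(y_i,\operatorname{conv}\{y_1,\dots,y_{i-1}\})\ge\varepsilon>0$ for all $i\ge2$, then*

$$
w(\{y_1,\dots,y_N\})\ge\varepsilon\big(\sqrt{2\log N}-\kappa_0\big).
$$

Orthonormal vectors show that the factor $\sqrt2$ is optimal. The Sudakov–Fernique inequality applied to pairwise distances gives only about $\varepsilon\sqrt{\log N}$, which would lose $\sqrt2$ in Theorem 2.5.

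### 2.4 Learning the set under log-concavity

**Theorem 2.7.** *There are $n_0$ and $\kappa$, depending only on $(\gamma,\eta,\delta)$, such that for all $n\ge n_0$ and all $d$,*

$$
\kappa^{-1}\big(1+\sqrt{d/n}\big)\le\rho_{\rm lc}(n,d)\le\kappa\big(1+\sqrt{d/n}\big).
$$

When $n<d$ the sample covariance is singular, so the score of Theorem 2.2 needs regularizing. We set $Z_i=R_i-R_n$ and

$$
A=\Big(\sum_{i\le m}Z_iZ_i^\top\Big)^{1/2},\qquad s(z)=\max_{|u|\le1}\big\{\langle u,z\rangle-u^\top Au\big\}.\tag{4}
$$

We calibrate $s(\cdot-R_n)$ to obtain $\hat t$, and output $\widehat K=R_n+\{s\le\hat t\}$ with certificate $\hat t\sqrt d+2(\hat t\operatorname{tr}A)^{1/2}$. The score has no tuning parameter.

**Remark 2.8.** Both procedures attain the required coverage for every law. In both proofs the certificate bounds the width, and it is the certificate that we control. Running both with $\delta/2$ and keeping the smaller certificate therefore attains the upper bounds of Theorems 2.5 and 2.7 simultaneously.

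## 3 Case Studies

We compare scores analytically on two Gaussian examples, at fixed $\gamma$. The minimum-volume set is $\mu+q\Sigma^{1/2}B$, where $q^2$ is a quantile of $\chi^2_d$. Its width is of order $\sqrt{d\operatorname{tr}\Sigma}$.

### 3.1 One dominant source of error

Let $\Sigma^{1/2}=\operatorname{diag}(1,1/d,\dots,1/d)$. Then $\tau\le2$, so the optimal width stays bounded. The minimum-volume set has width of order $\sqrt d$. This loss is the largest possible for Gaussian laws, since $\operatorname{tr}\Sigma\le\tau^2$.

### 3.2 Forecasting a trajectory

Let the errors of a $d$-step forecast form a random walk, so that $\Sigma_{ij}=\min\{i,j\}$. The eigenvalues of $\Sigma^{1/2}$ are $\big(2\sin\frac{(2k-1)\pi}{4d+2}\big)^{-1}$ for $k\le d$. Hence $\tau\sim(d\log d)/\pi$ and $r\sim(\log d)/2$, and Theorem 2.2(iii) gives

$$W_\gamma\sim(d\log d)/\pi .$$

The minimum-volume set has width of order $d^{3/2}$. A ball with the required coverage has radius at least of order $d$, and the $i$-th side of such a coordinate box has length at least of order $\sqrt i$. Both therefore have width at least of order $d^{3/2}$. All three standard shapes lose at least a factor of order $\sqrt d/\log d$.

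## 4 Conclusion

A set-predictor that will serve many linear estimands should be designed for small mean width. We have found the optimal width under log-concavity and the minimax cost of learning it, with and without that assumption.

These results concern inference through sets. Debiasing methods that revisit the labels for each estimand can have vanishing interval length, and we do not claim to outperform them. Our learners use one shape for all $x$ and are not differentially private. The exact minimax ratio when $\log n$ is proportional to $d$ remains open.

## A Theorems and Proofs

We use three published results.

- **Slicing** (Klartag & Lehec, 2025, combined with Fradelizi, 1997). There is a universal $L$ such that every log-concave density on $\mathbb R^k$ with identity covariance is bounded by $L^k$.
- **Transport** (Talagrand, 1996). A random vector $Z$ can be coupled with a standard Gaussian $G$ so that $\mathbb E|Z-G|^2\le2\,\mathrm{KL}(Z\|G)$. On the line, the monotone coupling does this.
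- **Norm deviations** (Paouris, 2006; Adamczak et al., 2014). There is a universal $\kappa_1$ such that every centered log-concave $V$ with covariance $\Lambda$ satisfies, for all $q>0$,
$$\mathbb P\big[|V|>\kappa_1\big(\sqrt{\operatorname{tr}\Lambda}+q\|\Lambda\|_{\rm op}^{1/2}\big)\big]\le e^{-q}.$$

We also use standard properties of Gaussian width. It is monotone and additive under Minkowski sums. It is unchanged by translations and convex hulls, and is not increased by orthogonal projections. Moreover, $w(K)\ge\operatorname{diam}(K)/\sqrt{2\pi}$ and $\sqrt{d-1}\le w(B)\le\sqrt d$. Any $N$ unit vectors have width at most $\sqrt{2\log N}$, and $N$ orthonormal vectors have width at least $\sqrt{2\log N}-O(1)$.

### A.1 Proof of Proposition 2.1

We follow the lattice argument of Topkis (1978). Fix $x$, let $y_0=f(x)$, and let $Q$ be the law of $Y$ given $X=x$. It suffices to minimize $F_\lambda(K)=w(K)-\lambda Q(K)$ over compact $K\ni y_0$. These sets form a compact space in the Hausdorff metric. On it $w$ is continuous and $Q$ is upper semicontinuous, so minimizers exist.

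For $K,K'\ni y_0$, the supremum of $\phi$ over $K\cup K'$ is the larger of the two suprema, and its supremum over $K\cap K'$ is at most the smaller. Hence

$$
w(K\cup K')+w(K\cap K')\le w(K)+w(K').\tag{5}
$$

For $\lambda\le\lambda'$ this gives

$$
F_\lambda(K\cap K')+F_{\lambda'}(K\cup K')\le F_\lambda(K)+F_{\lambda'}(K')-(\lambda'-\lambda)Q(K\setminus K').
$$

So if $K$ minimizes $F_\lambda$ and $K'$ minimizes $F_{\lambda'}$, then $K\cup K'$ minimizes $F_{\lambda'}$.

Let $K_\lambda$ be the closure of the union of all minimizers of $F_\lambda$. It is a Hausdorff limit of finite unions of minimizers, so it is the largest minimizer, and it increases with $\lambda$. By semicontinuity $\bigcap_{\lambda'>\lambda}K_{\lambda'}$ minimizes $F_\lambda$, and therefore equals $K_\lambda$. Thus $s(x,y)=\inf\{\lambda:y\in K_\lambda\}\in[0,\infty]$ has the required sublevel sets.

For measurability, note that $y\in K_\lambda$ exactly when $\min_KF_\lambda(K\cup\{y_0,y\})=\min_KF_\lambda(K\cup\{y_0\})$, with minima over all compact $K$. Both sides are lower semicontinuous in $(Q,y_0,y)$.

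In the finite case, let $\phi_j$ have probability $\pi_j$, and list its values from $\phi_j(y_0)$ upwards as $v_{j0}<v_{j1}<\cdots$. Build a network with the following edges:

- from the source to each label $y$, with capacity $\lambda Q(\{y\})$, or infinite capacity for $y_0$;
- from $y$ to a node $(j,\ell)$, $\ell\ge1$, with infinite capacity, whenever $\phi_j(y)\ge v_{j\ell}$;
- from $(j,\ell)$ to the sink, with capacity $\pi_j(v_{j\ell}-v_{j,\ell-1})$.

Since $\mathbb E\phi(y_0)=0$, the cheapest cut with label set $K$ on the source side costs $F_\lambda(K)+\lambda$. The algorithm of Gallo et al. (1989) solves this family of cut problems in polynomial time. ∎

### A.2 Proofs of Theorem 2.2 and Corollary 2.4

Intersecting $K$ with the affine hull of the support does not increase its width. We may therefore assume that $\mu=0$ and $\Sigma^{1/2}=D=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d>0$. Write $Y=DZ$, where $Z$ is log-concave with identity covariance.

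We may also assume $p=P(K)>0$. Let $Z'$ have the law of $Z$ conditioned on $DZ\in K$. For every coupling of $Z'$ with $G$,

$$
w(K)\ge\mathbb E\langle G,DZ'\rangle=\sum_k\sigma_k\,\mathbb E[G_kZ'_k].\tag{6}
$$

**Part (i).** Let $V$ be a real random variable with finite variance and finite differential entropy $h$, monotonically coupled with $g\sim N(0,1)$. For $a>0$, the transport inequality for $aV$ reads

$$
a^2\mathbb EV^2+1-2a\,\mathbb E[gV]\le a^2\mathbb EV^2+\log(2\pi)-2h-2\log a .
$$

Choosing $a=\sqrt{2\pi e}\,e^{-h}$ gives

$$
\mathbb E[gV]\ge e^h/\sqrt{2\pi e}.\tag{7}
$$

The marginal $(Z_1,\dots,Z_k)$ is log-concave with identity covariance. By slicing, the density of $(Z'_1,\dots,Z'_k)$ is at most $L^k/p$. This vector also has finite second moment, so its entropy $H_k$ is finite, and

$$H_k\ge-k\log L+\log p .$$

Let $h_k=H_k-H_{k-1}$, with $H_0=0$. This is the conditional entropy of $Z'_k$ given the preceding coordinates.

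Construct $Z'$ from $G$ one coordinate at a time. Given $Z'_1,\dots,Z'_{k-1}$, let $Z'_k$ be the increasing function of $G_k$ with the correct conditional law. Since $G_k$ is independent of the preceding coordinates, (7) applies conditionally. Jensen's inequality then gives $\mathbb E[G_kZ'_k]\ge e^{h_k}/\sqrt{2\pi e}$.

Summation by parts, with $\sigma_{d+1}=0$, yields

$$
\sum_k\sigma_kh_k=\sum_k(\sigma_k-\sigma_{k+1})H_k\ge-\tau\log L+\sigma_1\log p .
$$

By (6) and Jensen's inequality with weights $\sigma_k/\tau$,

$$
w(K)\ge\frac{\tau}{\sqrt{2\pi e}}\exp\Big(\frac1\tau\sum_k\sigma_kh_k\Big)\ge\frac{\tau\,p^{1/r}}{L\sqrt{2\pi e}} .
$$

**Part (ii).** We have $w(\mathcal E_t)=t\sqrt\tau\,\mathbb E|D^{1/2}G|\le t\tau$. Also, $Y\in\mathcal E_t$ exactly when $|D^{1/2}Z|\le t\sqrt\tau$. The vector $D^{1/2}Z$ has covariance $D$, with trace $\tau$ and operator norm $\tau/r$. Markov's inequality gives the first value of $t$, and the norm deviation bound gives the second.

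**Part (iii).** Now $\mathrm{KL}(Z'\|G)=\log(1/p)$. Use the transport coupling in (6). Since $\operatorname{tr}\Sigma\le\tau^2/r$, Cauchy–Schwarz gives

$$
w(K)\ge\tau+\mathbb E\langle DG,Z'-G\rangle\ge\tau-\tau\sqrt{2\log(1/p)/r}.
$$

For the upper bound, $|D^{1/2}Z|$ is a $\sqrt{\tau/r}$-Lipschitz function of $Z$ with mean at most $\sqrt\tau$. Gaussian concentration gives $P(\mathcal E_t)\ge1-\gamma$ for $t=1+\sqrt{2\log(1/\gamma)/r}$. ∎

**Corollary 2.4.** Let $p(x)$ be the conditional coverage of $C$. By (i), the contribution of $x$ to $\mathcal L_{\bar M}(C)$ is at least $c\tau(x)p(x)+\bar M(1-p(x))\ge c\,a(x)$. For the upper bound, use a single point where $\tau(x)\ge\bar M$. Elsewhere use the ellipsoid of (ii) with $\gamma=\tau(x)/\bar M$. ∎

### A.3 Proof of Lemma 2.6

By scaling, take $\varepsilon=1$. Put $\beta=\lceil\log N\rceil$ and $k=\beta^2$. Widths are nonnegative, so by enlarging $\kappa_0$ we may assume that $N$ is large and $1\le k<N$. Define a smoothed average of the $k$ largest coordinates of $z\in\mathbb R^N$:

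$$
\Psi(z)=\min_{t\in\mathbb R}\Big\{t+\frac1{\beta k}\sum_{i=1}^N\log\big(1+e^{\beta(z_i-t)}\big)\Big\}.
$$

Since $\log(1+e^x)\ge\max\{x,0\}$, the value $\Psi(z)$ is at least the average of any $k$ coordinates of $z$. Taking $t=\max_iz_i+(\log N)/\beta$ shows that $\Psi(z)\le\max_iz_i+2$.

The minimizing $t$ is the unique solution of $\sum_ip_i=k$, where $p_i=(1+e^{-\beta(z_i-t)})^{-1}$, and it is smooth in $z$. Let $a_i=p_i(1-p_i)\in(0,1)$ and $b_i=a_1+\dots+a_i$, so that $b_N\le k$. Implicit differentiation gives $\partial t/\partial z_i=a_i/b_N$, and hence

$$
\nabla\Psi=\frac pk,\qquad\nabla^2\Psi=\frac\beta kH,\qquad H=\operatorname{diag}(a)-\frac{aa^\top}{b_N}.
$$

Both derivatives are bounded.

Let $\Gamma$ be the Gram matrix of the $y_i$, and let $\bar y_i=b_i^{-1}\sum_{j\le i}a_jy_j$. Updating a weighted variance one point at a time gives

$$
\operatorname{tr}(H\Gamma)=\sum_ia_i|y_i-\bar y_N|^2=\sum_{i\ge2}a_i\frac{b_{i-1}}{b_i}\,|y_i-\bar y_{i-1}|^2 .
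$$

Each $\bar y_{i-1}$ lies in $\operatorname{conv}\{y_1,\dots,y_{i-1}\}$, so every distance on the right is at least one. Also $a_i/b_i\le\min\{1,1/b_i\}\le b_i^{-1/2}$. Therefore

$$
\operatorname{tr}(H\Gamma)\ge b_N-\sum_i\frac{a_i^2}{b_i}\ge b_N-\sum_i\frac{a_i}{\sqrt{b_i}}\ge b_N-2\sqrt{b_N}\ge\operatorname{tr}H-2\sqrt k .
$$

Thus $\operatorname{tr}[\nabla^2\Psi(z)(\Gamma-I)]\ge-2\beta/\sqrt k=-2$ for every $z$.

Let $U=(\langle G,y_i\rangle)_{i\le N}$, and let $\xi\sim N(0,I_N)$ be independent of it. The Gaussian interpolation formula gives

$$
\mathbb E\Psi(U)-\mathbb E\Psi(\xi)=\frac12\int_0^1\mathbb E\operatorname{tr}\big[\nabla^2\Psi(\sqrt v\,U+\sqrt{1-v}\,\xi)\,(\Gamma-I)\big]\,dv\ge-1 .
$$

Choose $k$ disjoint blocks of $\lfloor N/k\rfloor$ coordinates. Then $\Psi(\xi)$ is at least the average of the block maxima, and so

$$
\mathbb E\max_iU_i\ge\mathbb E\Psi(\xi)-3\ge\sqrt{2\log\lfloor N/k\rfloor}-O(1)\ge\sqrt{2\log N}-O(1).\qquad∎
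$$

### A.4 Two auxiliary lemmas

The first is the usual training-conditional guarantee (cf. Vovk, 2012).

**Lemma A.1.** *Let $s$ be a fixed real-valued score with calibrated threshold $\hat t$. Then $P(s\le\hat t)\ge1-\gamma$, except with probability $e^{-2\Delta^2m}$. If $P(s\le\varepsilon)\ge1-\gamma+2\Delta$, then $\hat t\le\varepsilon$, except with probability $e^{-2\Delta^2m}$.*

*Proof.* Let $q=\inf\{t:P(s\le t)\ge1-\gamma\}$. The first claim fails only if at least $(1-\gamma+\Delta)m$ calibration scores lie strictly below $q$, and each does so with probability at most $1-\gamma$. The second fails only if fewer than $(1-\gamma+\Delta)m$ scores are at most $\varepsilon$. Hoeffding's inequality bounds both probabilities. ∎

**Lemma A.2.** *If a closed subset $D$ of the unit sphere of $\mathbb R^d$ has uniform probability at least $b>0$, then $w(D)\ge\sqrt{d-1}-\sqrt{2\log(1/b)}$.*

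*Proof.* Let $Z$ be a standard Gaussian conditioned on $Z/|Z|\in D$. Then $\mathrm{KL}(Z\|G)\le\log(1/b)$, and $|Z|$ has the law of $|G|$. Under the transport coupling,

$$w(D)\ge\mathbb E\langle G,Z/|Z|\rangle\ge\mathbb E|Z|-\mathbb E|G-Z|\ge\sqrt{d-1}-\sqrt{2\log(1/b)}.\qquad∎$$

### A.5 Proof of Theorem 2.5

**Upper bound.** Fix $W>W_{\gamma-\eta}(P)$ and a closed set $K^*$ with $w(K^*)\le W$ and $P(K^*)\ge1-\gamma+8\Delta$.

*Step 1: the sampled widths are accurate.* Condition on the data. As a function of $(G_1,\dots,G_J)$, the quantity $\widehat w(S)$ is $\operatorname{diam}(R_S)/(2\sqrt J)$-Lipschitz. Its mean is $w(R_S)\ge\operatorname{diam}(R_S)/\sqrt{2\pi}$. It therefore deviates from its mean by more than half that mean with probability at most $2e^{-J/(4\pi)}$. By a union bound, except with probability $2e^{-m}$,

$$
\tfrac12w(R_S)\le\widehat w(S)\le2w(R_S)\qquad\text{for all }S\subseteq[m].
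$$

On this event every certificate bounds the width of its set.

*Step 2: one candidate keeps most sample points of $K^*$.* Let $S^*=\{i\le m:R_i\in K^*\}$. Except with probability $e^{-2\Delta^2m}$, we have $|S^*|\ge(1-\gamma+7\Delta)m$. Let $S$ be the candidate for $i=\min S^*$ and $\lambda=2W/\Delta$.

Comparing $S$ with $\{i\}$ gives $\widehat w(S)\le\lambda$. Comparing $S$ with $S\cup S^*$, and applying (5) to $\widehat w$, gives

$$
\frac\lambda m|S^*\setminus S|\le\widehat w(S\cup S^*)-\widehat w(S)\le\widehat w(S^*)\le2W .
$$

Hence $|S\cap S^*|\ge(1-\gamma+6\Delta)m$.

*Step 3: a few points approximate the rest.* Define the deterministic quantities

$$
N=\lfloor\Delta^2m/\log m\rfloor,\qquad\varepsilon=W/(\sqrt{2\log N}-\kappa_0).
$$

For large $n_0$ we have $2\le N\le\Delta m$ and $\varepsilon>0$. For nonempty $T\subseteq[m]$, let $K_T=\operatorname{conv}R_T+\varepsilon B$.

Start with one index of $S\cap S^*$ in $T$, and keep adding indices $j\in S\cap S^*$ with $R_j\notin K_T$. If $T$ reached size $N$, Lemma 2.6 would apply with a separation strictly above $\varepsilon$ and give $w(K^*)>W$. So the process stops at some $T\subseteq S\cap S^*$ with $|T|<N$ and $R_{S\cap S^*}\subseteq K_T$.

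*Step 4: the approximation generalizes.* We use sample compression (Littlestone & Warmuth, 1986). For fixed $T$, the points $R_j$ with $j\notin T$ are independent of $K_T$. By Hoeffding's inequality, except with probability $e^{-2\Delta^2m}$,

$$
|\{j\le m:R_j\in K_T\}|\le mP(K_T)+\Delta m+|T| .
$$

There are at most $m^N\le e^{\Delta^2m}$ nonempty sets $T$ of size at most $N$. So the inequality holds for all of them, except with probability $e^{-\Delta^2m}$. For the set from Step 3, it gives

$$P(\operatorname{conv}R_S+\varepsilon B)\ge P(K_T)\ge1-\gamma+4\Delta .$$

*Step 5: calibration.* The candidates and the choice of $S$ are independent of the calibration data. By Lemma A.1, except with probability $(m^2+1)e^{-2\Delta^2m}$, every calibrated candidate has coverage at least $1-\gamma$, and $t_S\le\varepsilon$. The smallest certificate is then at most

$$
2\lambda+\varepsilon\sqrt d=W\Big(\frac{32}\eta+\frac{\sqrt d}{\sqrt{2\log N}-\kappa_0}\Big).
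$$

For large $n_0$, the failure probabilities sum to at most $\delta$, and $\sqrt{2\log N}\ge\sqrt{2\log n}-1$. The procedure does not depend on $W$, so we may let $W$ decrease to $W_{\gamma-\eta}(P)$.

**Lower bound.** Consider a $\rho$-competitive learner. Put $b=(1-\gamma)(1-\delta)/4$ and $N=\lceil n/b\rceil$. Draw $\theta_1,\dots,\theta_N$ independently from the uniform law $\nu$ on the unit sphere, and let $P=N^{-1}\sum_j\delta_{\theta_j}$. Every such $P$ has $W_{\gamma-\eta}(P)\le\sqrt{2\log N}$.

Condition on the sampled indices, the observed points and the learner's randomness. The unobserved $\theta_j$ remain uniform, so the conditional mean of $P(\widehat K)$ is at most $b+\nu(\widehat K)$. By Markov's inequality,

$$
\mathbb P\big[\nu(\widehat K)\le b,\ P(\widehat K)\ge1-\gamma\big]\le\frac{2b}{1-\gamma}=\frac{1-\delta}2 .
$$

Hence, with positive probability, (3) holds and $\nu(\widehat K)>b$. On this event Lemma A.2 gives

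$$
\sqrt{d-1}-\sqrt{2\log(1/b)}\le w(\widehat K)\le\rho\sqrt{2\log N}.
$$

Since $\sqrt{2\log N}\le\sqrt{2\log n}+\sqrt{2\log(2/b)}$, the claim follows. ∎

### A.6 Proof of Theorem 2.7

**Upper bound.** By Lemma A.1, applied given $R_1,\dots,R_m,R_n$, coverage fails with probability at most $\delta/2$ for large $n_0$, whatever the law $P$.

*Step 1: the certificate bounds the width.* Let $s(z)\le t$ and $a>0$. Using $u=\min\{a,1/|G|\}\,G$ in (4) gives

$$\langle G,z\rangle\le t/a+t|G|+a\,G^\top AG .$$

Take the supremum over $z$, then the expectation, and then the infimum over $a$. This gives $w(\{s\le t\})\le t\sqrt d+2\sqrt{t\operatorname{tr}A}$.

*Step 2: the score is at most an increment of the nuclear norm.* Let $\mathbf Z=[Z_1,\dots,Z_m]$, so that $\|\mathbf Z\|_*=\operatorname{tr}A$. The singular value decomposition provides $V$ with $\|V\|_{\rm op}\le1$ and $\mathbf ZV^\top=A$. For $|u|\le1$, the matrix $Q=[(I-uu^\top)^{1/2}V,\ u]$ satisfies $QQ^\top\preceq I$. By duality of the nuclear and operator norms,

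$$
\|[\mathbf Z,z]\|_*\ge\operatorname{tr}\big(A(I-uu^\top)^{1/2}\big)+\langle u,z\rangle\ge\operatorname{tr}A-u^\top Au+\langle u,z\rangle .
$$

Hence $0\le s(z)\le\|[\mathbf Z,z]\|_*-\|\mathbf Z\|_*$.

*Step 3: the increments are small on average.* Let $\mathbf Z^+=[Z_1,\dots,Z_{m+1}]$. Choose a matrix of operator norm at most one whose columns $q_i$ satisfy $\sum_i\langle q_i,Z_i\rangle=\|\mathbf Z^+\|_*$. By duality, deleting column $i$ of $\mathbf Z^+$ lowers its nuclear norm by at most $\langle q_i,Z_i\rangle$. The $m+1$ decrements thus sum to at most $\|\mathbf Z^+\|_*$.

The $Z_i$ are exchangeable, and $\mathbb E Z_iZ_i^\top=2\Sigma$. Since $\Lambda\mapsto\operatorname{tr}\Lambda^{1/2}$ is concave, we obtain

$$
\mathbb E\,s(Z_{m+1})\le\frac{\mathbb E\|\mathbf Z^+\|_*}{m+1}\le\tau\sqrt{2/m},\qquad\mathbb E\operatorname{tr}A\le\tau\sqrt{2m}.
$$

*Step 4: conclusion.* At least $(\gamma-\Delta)m\ge\gamma m/2$ calibration scores are at least $\hat t$. Hence $\mathbb E\hat t\le(2/\gamma)\,\tau\sqrt{2/m}$. By Cauchy–Schwarz, the expected certificate is at most

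$$
\tau\Big(\frac2\gamma\sqrt{\frac{2d}m}+\frac4{\sqrt\gamma}\Big).
$$

Apply Markov's inequality at level $\delta/2$, and use $c(1-\gamma)\tau\le W_{\gamma-\eta}(P)$ from (2).

**Lower bound.** Consider a $\rho$-competitive learner. Applying (2) to $N(0,I_d)$ gives $\rho\ge c(1-\gamma)\sqrt{\gamma-\eta}$. It remains to prove a bound of order $\sqrt{d/n}$ when $d\ge2n$.

Let $O:\mathbb R^{2n}\to\mathbb R^d$ be a uniformly random linear isometry, and let $P=N(0,OO^\top)$. This law is log-concave, and $W_{\gamma-\eta}(P)\le2n/\sqrt{\gamma-\eta}$ by (2). Write the data as $R_i=Og_i$ and a fresh residual as $R=Og$, with independent standard Gaussians $g_i,g\in\mathbb R^{2n}$.

Let $\Pi$ be the projection onto the orthogonal complement of the span of the data. Then $\Pi R=\zeta\Theta$, where $\zeta$ is the distance from $g$ to the span of the $g_i$ and $|\Theta|=1$. Given the data, $\zeta^2\sim\chi^2_n$. By invariance of the law of $O$, the vector $\Theta$ is conditionally uniform on the unit sphere of the $(d-n)$-dimensional range of $\Pi$.

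Let $b=(1-\gamma)(1-\delta)/4$ and $\mathcal A=\{w(\widehat K)\le2n\rho/\sqrt{\gamma-\eta}\}$. The event $\mathcal A$ depends only on the data and the learner's randomness. By (3), $\mathbb P[\mathcal A,\ R\in\widehat K]\ge4b$. For large $n_0$, also $\mathbb P[\zeta\notin[\sqrt n/2,2\sqrt n]]\le b$. Hence, for some realization in $\mathcal A$, the set

$$
D=\big\{\theta:|\theta|=1,\ a\theta\in\Pi\widehat K\text{ for some }a\in[\sqrt n/2,2\sqrt n]\big\}
$$

has uniform probability at least $b$ on that sphere. It is closed, because $\widehat K$ is compact on $\mathcal A$.

The convex hull of $\Pi\widehat K\cup\{0\}$ contains $(\sqrt n/2)D$. Moreover, $\Pi\widehat K$ contains a point $y$ with $|y|\le2\sqrt n$, so adding the origin raises its width by at most $\mathbb E\langle G,-y\rangle_+\le\sqrt n$. By Lemma A.2,

$$
\frac{2n\rho}{\sqrt{\gamma-\eta}}\ge w(\widehat K)\ge w(\Pi\widehat K)\ge\frac{\sqrt n}2\Big(\sqrt{d-n-1}-\sqrt{2\log(1/b)}-2\Big)\ge\frac{\sqrt{nd}}4 .
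$$

The last step holds for large $n_0$, since $d-n\ge d/2\ge n$. Thus $\rho\ge\frac18\sqrt{(\gamma-\eta)\,d/n}$. ∎
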